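\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\Safe}{\mathcal S}
\newcommand{\Kap}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}

\title{Critical Rates and Optimal Control\\ near Saddle Node Bifurcations in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

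\begin{document}
\maketitle

\begin{abstract}
For the scalar saddle node normal form with a positive initial value, Beekmann and Lux-Gottschalk showed that an overshooting forcing has exactly one critical rate. They used this to remove the dynamical constraint from an optimal control problem. We treat systems in $\R^n$ with one additive input, near a nondegenerate saddle node whose other eigenvalues are stable. Inputs are small, initial values lie in a paraboloid on the stable side, and tipping means leaving a neighbourhood of the bifurcation point. The outcome depends on a number $m$ computed from the input direction and the linear and quadratic terms. If $m>0$, every overshooting forcing has exactly one critical rate, the safe forcings form a convex set, and the optimal control is unique. If $m<0$, the number of critical rates can be arbitrarily large. For any $m$, a fixed overshoot profile has a unique critical rate once its amplitude is scaled down far enough. The normal form has $m=2$ and requires no smallness. There, uniqueness fails for every initial value strictly between the repelling equilibrium and zero, a range in which it had been expected to hold.
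\end{abstract}

\section{Introduction}

Many abrupt transitions in climate, ecological and neuronal models occur when a parameter passes a saddle node bifurcation. If the parameter returns soon enough, the system can recover. It is natural to expect that the same overshoot, run faster, is safer, so that a single critical rate separates tipping from recovery.

Beekmann and Lux-Gottschalk \cite[Cor.~3.13]{BL} proved this for the normal form
\begin{equation}\label{eq:nf}
\dot x=\lambda-g(\kappa t)-x^2,\qquad x(0)=\mu,
\end{equation}
with $\lambda,\mu>0$ and any $g\in L^1\cap L^\infty$ that causes tipping at some rate $\kappa$. With the resulting rate function they rewrote the problem of preventing tipping at least cost as a minimization without dynamical constraints \cite[Sec.~4]{BL}. They expect uniqueness to persist for $\mu>-\sqrt\lambda$, and they name multidimensional models as the next step \cite[Rem.~3.12, Sec.~6]{BL}.

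In $\R^n$, Ritchie, Karabacak and Sieber \cite{RKS} derived an asymptotic tipping criterion for slow overshoots with a parabolic maximum, and Sinet et al.\ \cite{Sinet} adapted it to coupled systems. These criteria do not address forcings of arbitrary shape. For other kinds of parameter shift, several critical rates have been observed in \cite{LNOR,OW}, and Barker et al.\ \cite{Barker} study uniqueness in a particular reaction--diffusion model.

In this paper we give a criterion for uniqueness near a saddle node of $\dot X=F(X)+\rho(t)b$ in $\R^n$. Let $R(\omega)$ measure the mean drift towards tipping that the quadratic terms produce from an input of frequency $\omega$, and put $m=\inf_{\omega>0}(-\omega^3R'(\omega))$. For small inputs, and initial values in a paraboloid containing the stable equilibrium, we prove the following.
\begin{itemize}
\item If $m>0$, every overshooting forcing has a unique critical rate (Theorem~\ref{thm:main}). The admissible amplitude does not depend on the shape, duration or regularity of the forcing. The reformulation of \cite{BL} remains valid, and in addition the optimal control is unique (Theorem~\ref{thm:ocp}).
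\item If $m<0$, some forcing realizes any prescribed pattern of tipping and recovery at finitely many nearby rates (Theorem~\ref{thm:many}).
\item For any $m$, a fixed overshoot profile has a unique critical rate below an amplitude that depends on the profile (Theorem~\ref{thm:profile}).
\end{itemize}
By scaling, the first statement contains the results of \cite{BL} on the critical rate and on the reformulation for quadratic cost, with no restriction on the amplitude. The restriction on the initial value cannot be dropped: for every $\mu\in(-\sqrt\lambda,0)$, a single rectangular pulse gives \eqref{eq:nf} at least three critical rates (Corollary~\ref{cor:nf}). Both signs of $m$ occur in a standard neuronal model, so the normal form alone does not decide the question.

Several of our tools are classical. The function $R$ is a second variation in the frequency domain, as in the $\Pi$-test of periodic control \cite{BFG}. Its scalar form $\omega^{-2}$ appears in the tipping analysis of \cite{ZKE}. We eliminate the input by the transformation of Goh \cite{Goh}, and we measure the effect of the rate by a Melnikov integral along a connecting orbit, in the spirit of \cite{KL,WXA}. The main new step is to weight the orbit by the square root of the leading component of its adjoint solution. Up to small errors and boundary terms, the Melnikov integral then becomes a quadratic form with constant coefficients and symbol $-\omega^3R'(\omega)$. This replaces the Pr\"ufer argument of \cite{BL}, which relies on the Riccati form of \eqref{eq:nf}.

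Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:rate} proves uniqueness of the critical rate, and Section~\ref{sec:ocp} treats the control problem. Section~\ref{sec:many} contains the counterexamples and an explicit criterion in the plane. Three technical lemmas are proved in the Appendix.

\subsection*{Notation}
\begin{itemize}
\item $\R^+=[0,\infty)$. Time integrals without limits are over $\R^+$, and frequency integrals are over $\R$.
\item $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(\R^+)$. For a weight $\varphi>0$ we put $\|f\|_\varphi=\|\sqrt\varphi f\|$.
\item $\hat f$ is the unitary Fourier transform, and ${}^*$ on a complex vector is the conjugate transpose.
\item $g_\kappa(t)=g(\kappa t)$. Subscripts $x$ and $z$ denote the components of a vector in $\R\times\R^{n-1}$.
\item Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $F$ and $b$, in the coordinates fixed below.
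\end{itemize}

\section{Problem setup}\label{sec:setup}

Let $F$ be a $C^3$ vector field near $0\in\R^n$ and let $b\in\R^n$. For a measurable scalar input $\rho$ we consider
\begin{equation}\label{eq:X}
\dot X=F(X)+\rho(t)\,b,\qquad X(0)=\mu .
\end{equation}
The following is assumed throughout.

\begin{condition}\label{cond}
$F(0)=0$, and $J=DF(0)$ has an algebraically simple eigenvalue $0$ with right and left eigenvectors $v$ and $w$. All other eigenvalues have negative real part. Moreover $w\cdot b\ne0$ and $w\cdot D^2F(0)(v,v)\neq0$.
\end{condition}

Write $Q(X)=\frac12w\cdot D^2F(0)(X,X)=X\cdot SX$ with $S$ symmetric. Rescaling $v$, $w$ and $\rho$ by factors of either sign, we arrange $w\cdot v=w\cdot b=1$ and $Q(v)=-1$. We then choose linear coordinates $X=(x,z)$ in which $v=w=(1,0)$, $b=(1,\beta)$, $J=\operatorname{diag}(0,A)$, and $z\cdot Az\le-\nu|z|^2$ for some $\nu>0$. Thus
\begin{equation}\label{eq:xz}
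\dot x=\rho+Q(X)+O(|X|^3),\qquad \dot z=Az+\rho\beta+O(|X|^2).
\end{equation}
For $n=1$ the variable $z$ is absent. We define
\begin{equation}\label{eq:R}
H(\omega)=(i\omega-J)^{-1}b,\qquad R(\omega)=-H(\omega)^*SH(\omega),\qquad m=\inf_{\omega>0}\bigl(-\omega^3R'(\omega)\bigr).
\end{equation}
The function $R$ is rational and even. The mean of $Q$ along the linear response $\re(H(\omega)e^{i\omega t})$ is $-R(\omega)/2$.

We fix a large constant $K$ and then a small constant $r_0$, both depending only on $F$ and $b$. The proofs impose finitely many requirements on them. From now on
\[
0<r\le r_0,\qquad 0<\lambda<r^2/4,\qquad |\rho|\le r^2/2 .
\]
The neighbourhood, the initial values and the forcings are
\begin{gather*}
N=\{|x|\le r,\ |z|\le r^{3/2}\},\qquad \I=\{X\in N: K|z|^2\le x<r\},\\
\G=\{g\in L^2(\R^+): |g|\le r^2/4\}.
\end{gather*}
A forcing $g$ acts through $\rho=\lambda-g$. We say that $g$ \emph{overshoots} if $\{g>\lambda\}$ has positive measure. On $N$, \eqref{eq:xz} gives
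\begin{equation}\label{eq:block}
\dot x=\rho-x^2+O(r^{5/2}),\qquad z\cdot\dot z\le-\nu|z|^2+Cr^2|z| .
\end{equation}
Hence $\dot x\le-r^2/4$ near the faces $x=\pm r$, and $|z|$ decreases near $|z|=r^{3/2}$. A solution can therefore leave $N$ only through $x=-r$, and it crosses that face whenever it reaches it. In that case we say that it \emph{tips}. Applying the same estimates with $|x|$ in place of $r$ shows that it then continues to $x=-r_0$. So tipping does not depend on which admissible $r$ is used.

\begin{problem}[Optimal control problem]
Let $\mu\in\I$, and let $\Safe$ be the set of $g\in\G$ for which the solution of \eqref{eq:X} with $\rho=\lambda-g$ does not tip. Given $\alpha\in\G\setminus\Safe$, solve
\begin{equation}\tag{OCP}\label{OCP}
\min_u \int u(t)^2\dd t\qquad\text{subject to}\qquad \alpha-u\in\Safe .
\end{equation}
\end{problem}

\begin{remark}\label{rem:nf}
For the normal form, $F(x)=-x^2$ and $b=1$, so $R(\omega)=\omega^{-2}$, $m=2$ and $\I=[0,r)$. The equation is invariant under $(x,t,\rho)\mapsto(sx,t/s,s^2\rho)$, so every $r>0$ is allowed. Since $\dot x\le-x^2/2$ for $x\le-r$, tipping is the same as divergence to $-\infty$ in finite time. Taking $r$ large thus covers all $\lambda>0$, $\mu\ge0$ and $g\in L^2\cap L^\infty$.
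\end{remark}

\section{Nonautonomous saddle node bifurcation in $\R^n$}\label{sec:rate}

We first establish the three cases known from scalar concave equations \cite{LNO,BL}. We then derive estimates along critical solutions, and use them to prove uniqueness of the critical rate.

\subsection{The three cases}

We use the standard description of a saddle node by its centre manifold, which contains all small solutions defined on $\R$ (see \cite[Ch.~2]{HI} and \cite[Chs.~3, 5]{Kuz}). For \emph{constant} $\rho$, the solutions that stay in $N$ for all $t\in\R$ are as follows. There is none if $\rho<0$, and only $0$ if $\rho=0$. If $\rho>0$, they are two equilibria $E_\pm=\pm\sqrt\rho\,v+O(\rho)$ and solutions running from $E_-$ to $E_+$. The eigenvalue of $DF(E_\pm)$ nearest to zero is $\mp2\sqrt\rho+O(\rho)$.

From now on $E_\pm$ are the equilibria for $\rho=\lambda$. The sink $E_+$ lies in the interior of $\I$. For $(\mu,g)\in N\times\G$, let $X$ solve \eqref{eq:X} with $\rho=\lambda-g$. We say that $(\mu,g)$ is in
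\begin{itemize}
\item \textbf{Case A} if $X$ stays in $N$ and tends to $E_+$;
\item \textbf{Case B} if $X$ stays in $N$ and tends to $E_-$;
\item \textbf{Case C} if $X$ tips.
\end{itemize}
A rate $\kappa>0$ is \emph{critical} if $(\mu,g_\kappa)$ is in Case B. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:cases}
Every $(\mu,g)\in N\times\G$ is in exactly one of the three cases. Cases A and C are open in $N\times\G$, where $\G$ carries the $L^2$ norm. In particular, every continuous path from Case A to Case C meets Case B.
\end{lemma}

This applies to $\kappa\mapsto g_\kappa$, since dilation is continuous in $L^2$.

\begin{lemma}\label{lem:par}
Let $V_\pm(X)=x\mp K|z|^2$ and $\mu\in N$.
\begin{enumerate}
\item If $\rho\ge0$, each of the inequalities $V_+\ge0$ and $V_+>0$ is preserved in forward time. In particular $\I$ is forward invariant.
\item If $\rho=0$ and $V_+(\mu)>0$, then $tX(t)\to v$ as $t\to\infty$.
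\item If $\rho=0$ and $V_-(\mu)<0$, then $X$ tips.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{pro:extreme}
Let $(\mu,g)\in N\times\G$.
\begin{enumerate}
\item If $\mu\in\I$ and $g$ does not overshoot, then $(\mu,g)$ is in Case A.
\item If $(\mu,0)$ is in Case A, then so is $(\mu,g_\kappa)$ for all large $\kappa$.
\item If $g$ overshoots, then $(\mu,g_\kappa)$ is in Case C for all small $\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Lemma~\ref{lem:par}(i) gives $x\ge0$ at all times, which excludes Cases B and C.

(ii) We have $\|g_\kappa\|=\kappa^{-1/2}\|g\|\to0$, and Case A is open.

(iii) Let $t_0>0$ be a Lebesgue point of $g$ with $g(t_0)>\lambda$. As $\kappa\to0$, the function $s\mapsto g(t_0+\kappa s)$ tends to $g(t_0)$ in $L^1_{\rm loc}(\R)$. Suppose that the solutions $X_\kappa$ stay in $N$ along a sequence $\kappa\to0$. By Arzel\`a--Ascoli, a subsequence of $X_\kappa(t_0/\kappa+\cdot)$ converges to a solution in $N$, defined on $\R$, with constant input $\lambda-g(t_0)<0$. No such solution exists.
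\end{proof}

\subsection{Estimates along a critical solution}

The next lemma, also proved in the Appendix, provides a decaying solution of the adjoint equation.

\begin{lemma}\label{lem:adj}
Let $B$ be a continuous function on $\R^+$ with values in the convex hull of $DF(N)$, and let $B(t)\to DF(E_-)$. Then $\dot p=-B^Tp$ has exactly one solution of the form $p=\varphi\,(1,q)$ with $\varphi>0$, $\varphi(0)=1$ and $|q|\le1$ on $\R^+$. It satisfies $|q|\le Cr$, and $\varphi$ decays exponentially. With $(\gamma,\Gamma)=(B-J)^T(1,q)$,
\begin{equation}\label{eq:q}
\dot\varphi=-\gamma\varphi,\qquad \dot q=-A^Tq-\Gamma+\gamma q .
\end{equation}
\end{lemma}

For a solution $X$ in Case B we take $B=DF(X)$ and call $p$ its \emph{adjoint}. Then
\begin{equation}\label{eq:gamma}
(\gamma,\Gamma)=2SX+O(r|X|),\qquad\text{and so}\qquad \dot\varphi=\bigl(2x+O(r^{3/2})\bigr)\varphi .
\end{equation}
The decay of $\varphi$ makes all weighted integrals below converge. We never need a uniform decay rate.

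\begin{lemma}\label{lem:push}
If $(\mu,g)$ is in Case B, $\delta>0$ and $\mu+\delta v\in N$, then $(\mu+\delta v,g)$ is in Case A.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be the solutions starting at $\mu$ and $\mu+\delta v$. While $Y\in N$, the difference $\Delta=Y-X$ solves $\dot\Delta=B\Delta$ with $B=\int_0^1DF(X+s\Delta)\dd s=J+O(r)$. The cone $|\Delta_z|\le\Delta_x$ is forward invariant, because on its boundary $\frac{\mathrm d}{\mathrm dt}(\Delta_x-|\Delta_z|)\ge(\nu-Cr)\Delta_x$. Hence $Y_x\ge x>-r$, and $Y$ does not tip. If $Y\to E_-$, Lemma~\ref{lem:adj} applies to $B$. Then $p\cdot\Delta$ is constant, equals $\delta$ at $t=0$ and tends to $0$, a contradiction.
\end{proof}

The number $m$ enters through the following estimate. Put $P(x,z)=z-\beta x$, so that $Pb=0$ and $PJ(x,z)=Az$.

\begin{lemma}\label{lem:freq}
Assume $m>0$. Let $W=(\xi,\eta)\in L^2(\R^+;\R\times\R^{n-1})$ be locally absolutely continuous, with $\frac{\mathrm d}{\mathrm dt}PW=A\eta+e_1$ and $e_1\in L^2$.
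\begin{enumerate}
\item We have $-\int Q(W)\dd t\ge c\|W\|^2-C\bigl(\|e_1\|^2+|W(0)|^2\bigr)$.
\item If $\theta\in L^2$ solves $\dot\theta=-A^T\theta-2(SW)_z+e_2$ with $e_2\in L^2$, then $|\theta(0)|\le C(\|W\|+\|e_2\|)$ and
\[
-\int\bigl(2Q(W)+\theta\cdot A\eta\bigr)\dd t\ge c\|W\|^2-C\bigl(\|e_1\|^2+\|e_2\|^2+|W(0)|^2\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $U(\omega)=i\omega(i\omega-J)^{-1}=\operatorname{diag}(1,i\omega(i\omega-A)^{-1})$ is bounded and continuous on $\R$. From $Ub=i\omega H$ and $\omega H'=-UH$ we get
\begin{equation}\label{eq:U}
\omega^2R=-(Ub)^*S\,Ub,\qquad \omega^3R'=2\re\,(Ub)^*SU\,Ub .
\end{equation}
Both functions are even. Since $R$ vanishes at infinity, integrating $-R'\ge m\omega^{-3}$ gives $\omega^2R\ge m/2$.

(i) The function $\zeta=PW$ solves $\dot\zeta=A\zeta+A\beta\xi+e_1$. Define $W^0=(\xi,\eta^0)$ by
\[
\eta^0(t)=\beta\xi(t)+\int_0^te^{A(t-s)}A\beta\,\xi(s)\dd s ,
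\]
and extend it by zero to $t<0$. Then $\hat W^0=Ub\,\hat\xi$. With $\mathcal E=\|e_1\|+|W(0)|$, variation of constants and Young's convolution inequality give
\[
\|W^0\|\le C\|\xi\|,\qquad \|W-W^0\|\le C\mathcal E .
\]
By Plancherel's theorem, $-\int Q(W^0)\dd t=\int\omega^2R|\hat\xi|^2\dd\omega\ge\frac m2\|\xi\|^2$. Replacing $W^0$ by $W$ changes the integral by at most $C\mathcal E(\|\xi\|+\mathcal E)$. As $\|W\|\le C(\|\xi\|+\mathcal E)$, the claim follows.

(ii) The homogeneous equation for $\theta$ has no nonzero solution in $L^2$. Hence
\[
\theta(t)=\int_t^\infty e^{A^T(s-t)}\bigl(2(SW)_z-e_2\bigr)(s)\dd s,
\]
which gives the bound on $\theta(0)$. Define $\theta^0$ on all of $\R$ by the same formula, with $W^0$ in place of $W$ and with $e_2=0$. Now put $\mathcal E=\|e_1\|+\|e_2\|+|W(0)|$. On $\R^+$ we have $\|\theta^0\|\le C\|\xi\|$ and $\|\theta-\theta^0\|\le C\mathcal E$. Further, $\hat\theta^0=2(-i\omega-A^T)^{-1}(S\hat W^0)_z$, so
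\[
(\hat\theta^0)^*A\hat\eta^0=2(\hat W^0)^*S(i\omega-J)^{-1}J\hat W^0=2(\hat W^0)^*S(U-\mathrm{Id})\hat W^0 .
\]
Since $W^0$ vanishes for $t<0$, Plancherel's theorem and \eqref{eq:U} yield
\[
-\int\bigl(2Q(W^0)+\theta^0\cdot A\eta^0\bigr)\dd t=-2\re\int(\hat W^0)^*SU\hat W^0\dd\omega=-\int\omega^3R'|\hat\xi|^2\dd\omega\ge m\|\xi\|^2 .
\]
We conclude as in (i).
\end{proof}

We can now compare a critical solution with any perturbed solution that does not tip.

\begin{proposition}\label{pro:support}
Let $X$ be a solution in Case B with input $\rho$ and adjoint $p=\varphi\,(1,q)$. Let $d\in L^\infty(\R^+;\R^n)$, and let $Y:\R^+\to N$ solve $\dot Y=F(Y)+\rho b+d$ with $Y(0)=X(0)$. Then
\begin{equation}\label{eq:support}
\int p\cdot d\dd t\ge c\|Y-X\|_\varphi^2-C\|d\|_\varphi^2 .
\end{equation}
If $m>0$, the same holds with $\|Pd\|_\varphi$ in place of $\|d\|_\varphi$.
\end{proposition}

\begin{proof}
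Put $\Delta=Y-X$ and $W=(\xi,\eta)=\sqrt\varphi\,\Delta$. Taylor's formula and $|q|\le Cr$ give
\[
\frac{\mathrm d}{\mathrm dt}(p\cdot\Delta)=p\cdot\bigl(F(Y)-F(X)-DF(X)\Delta+d\bigr)=Q(W)+O(r|W|^2)+p\cdot d .
\]
The function $p\cdot\Delta$ vanishes at $0$ and at $\infty$. Therefore
\[
\int p\cdot d\dd t\ge-\int Q(W)\dd t-Cr\|W\|^2 .
\]
By \eqref{eq:gamma}, $\dot W=JW+\sqrt\varphi\,d+O(r|W|)$, and $W(0)=0$. It follows that $\|\eta\|\le C(\|d\|_\varphi+r\|W\|)$. Together with $-Q(W)\ge\frac12|W|^2-C|\eta|^2$ this proves \eqref{eq:support}. If $m>0$, use instead Lemma~\ref{lem:freq}(i) with $e_1=\sqrt\varphi\,Pd+O(r|W|)$.
\end{proof}

\subsection{The rate function $\Kap$}

We say that $(\mu,g)$ has a \emph{unique critical rate} if there is $\bar\kappa>0$ such that $(\mu,g_\kappa)$ is in
\[
\text{Case A for }\kappa>\bar\kappa,\qquad\text{Case B for }\kappa=\bar\kappa,\qquad\text{Case C for }\kappa<\bar\kappa .
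\]

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond} and $m>0$. There are $K$ and $r_0$, depending only on $F$ and $b$, such that the following holds for all $r\le r_0$, $\lambda\in(0,r^2/4)$, $\mu\in\I$ and $g\in\G$. If $g$ overshoots, then $(\mu,g)$ has a unique critical rate. Otherwise $(\mu,g_\kappa)$ is in Case A for all $\kappa>0$.
\end{theorem}

No assumption on $m$ is needed if the amplitude may depend on the profile. The scaling in the next theorem is the one used in \cite{RKS}.

\begin{theorem}\label{thm:profile}
Assume Condition~\ref{cond}. Let $\lambda_0\in(0,1/4)$, and let $g_0\in L^2(\R^+)$ satisfy $|g_0|\le1/4$, with $\{g_0>\lambda_0\}$ of positive measure. There is $r_1=r_1(F,b,\lambda_0,g_0)>0$ such that, for $r\le r_1$, $\lambda=r^2\lambda_0$ and every $\mu\in\I$, the pair $(\mu,r^2g_0)$ has a unique critical rate.
\end{theorem}

Both proofs use the Melnikov integral of a solution $X$ in Case B,
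\[
M=-\int p\cdot\dot X\dd t .
\]
Integration by parts gives $M=p(0)\cdot\mu-\int p\cdot DF(X)X\dd t$. By \eqref{eq:gamma}, this is
\begin{equation}\label{eq:M}
M=\mu_x+q(0)\cdot\mu_z-\int\varphi\bigl(2Q(X)+q\cdot Az+O(r|X|^2)\bigr)\dd t .
\end{equation}

\begin{lemma}\label{lem:crit}
Let $g\in\G$ overshoot. Suppose that $M>0$ whenever $\mu\in\I$, $\kappa>0$ and $(\mu,g_\kappa)$ is in Case B. Then $(\mu,g)$ has a unique critical rate for every $\mu\in\I$.
\end{lemma}

\begin{proof}
Each of the following steps holds for every $\mu\in\I$.

\emph{Step 1. Rates just below a critical rate $\kappa_0$ are in Case C.} Let $X$ be the solution at rate $\kappa_0$, with input $\rho=\lambda-g_{\kappa_0}$. Suppose that the solution $X_\kappa$ at rate $\kappa=\kappa_0/(1+\eps)$, $\eps>0$, does not tip. Then $Y(t)=X_\kappa((1+\eps)t)$ satisfies the hypotheses of Proposition~\ref{pro:support} with
\[
d=\eps\bigl(F(Y)+\rho b\bigr)=\eps\dot X+O(\eps|Y-X|),\qquad |d|\le C\eps .
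\]
With $D=\|Y-X\|_\varphi$, the Cauchy--Schwarz inequality gives
\[
-\eps M+C\eps\|\varphi\|_1^{1/2}D\ge cD^2-C\eps^2\|\varphi\|_1 .
\]
Hence $M\le C\eps\|\varphi\|_1$, which is false for small $\eps$.

\emph{Step 2. If $\kappa_1$ is in Case A, so is every larger rate.} Otherwise, since Case A is open, there is a least $\kappa_2>\kappa_1$ that is not in Case A. It is not in Case C, because Case C is open. It is not in Case B, by Step 1.

\emph{Step 3. If $\kappa_0$ is critical, every $\kappa>\kappa_0$ is in Case A.} For small $\delta>0$ we have $\mu+\delta v\in\I$. By Lemma~\ref{lem:push} and Step 2, $(\mu+\delta v,g_\kappa)$ is in Case A. Letting $\delta\to0$ shows that $(\mu,g_\kappa)$ is not in Case C. As this holds for all $\kappa>\kappa_0$, Step 1 shows that none of these rates is critical either.

By Proposition~\ref{pro:extreme} and Lemma~\ref{lem:cases}, a critical rate $\bar\kappa$ exists. Larger rates are in Case A by Step 3. A smaller rate is not in Case A by Step 2, and not in Case B by Step 3.
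\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion is Proposition~\ref{pro:extreme}(i). For the first, we show that $M>0$ for every solution $X$ in Case B with $\mu\in\I$. Put $W=\sqrt\varphi\,X$ and $\theta=\sqrt\varphi\,q$. By \eqref{eq:q}, \eqref{eq:gamma} and $|q|\le Cr$,
\begin{align*}
\dot W&=JW+\sqrt\varphi\,\rho b+O(r|W|),\\
\dot\theta&=-A^T\theta-\sqrt\varphi\,\Gamma+\tfrac12\gamma\sqrt\varphi\,q=-A^T\theta-2(SW)_z+O(r|W|).
\end{align*}
Since $Pb=0$, the input drops out of the equation for $PW$. Thus Lemma~\ref{lem:freq}(ii) applies with $\|e_1\|+\|e_2\|\le Cr\|W\|$. In particular $|q(0)|=|\theta(0)|\le C\|W\|$. For small $r_0$, \eqref{eq:M} gives
\[
M\ge\mu_x-C|\mu_z|\,\|W\|+c\|W\|^2-C|\mu|^2\ge\mu_x-C_1|\mu|^2+\tfrac c2\|W\|^2,
\]
where $C_1$ does not depend on $K$. For $\mu\in\I$ we have $|\mu|^2\le(r+1/K)\mu_x$. We require $C_1(r_0+1/K)\le1$. Then $M\ge\frac c2\|W\|^2$, and this is positive because $X\to E_-\ne0$. Lemma~\ref{lem:crit} completes the proof.
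\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
In this proof constants may also depend on $\lambda_0$ and $g_0$, and $r$ is small in terms of them. Let $\mu\in\I$, and let $\kappa=rk$ be a critical rate. Put $y(s)=x(s/r)/r$ and $\phi(s)=\varphi(s/r)$. By \eqref{eq:block} and \eqref{eq:gamma}, we have $|y|\le1$, $y(0)\ge0$ and
\[
y'=\lambda_0-g_0(ks)-y^2+O(r^{1/2}),\qquad \phi'=\bigl(2y+O(r^{1/2})\bigr)\phi .
\]
By the Lebesgue differentiation theorem there is an interval $[t_1,t_2]$ with $D=\int_{t_1}^{t_2}(g_0-\lambda_0)\dd t>0$. Integrating $y'$ over $[t_1/k,t_2/k]$ gives $-2\le-D/(2k)$. Hence $k\ge D/4$ and $\|g_0(k\,\cdot)\|\le C$.

Let $a_0=\int\phi\dd s$ and $a_2=\int\phi y^2\dd s\le a_0$. Integrating
\[
(\phi y)'=\phi\bigl(\lambda_0-g_0(ks)+y^2+O(r^{1/2})\bigr)
\]
and using $y(0)\ge0$, we find
\[
\tfrac12\lambda_0a_0\le\int\phi(s)g_0(ks)\dd s\le C(a_0\|\phi\|_\infty)^{1/2}.
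\]
So $a_0\le C\|\phi\|_\infty$. On the other hand,
\[
1\le\|\phi\|_\infty\le\int|\phi'|\dd s\le2\sqrt{a_0a_2}+Cr^{1/2}a_0 .
\]
These inequalities give $a_2\ge ca_0$ and $a_0\ge1/3$. Finally, $|z|\le r^{3/2}$ and $|q|\le Cr$, so \eqref{eq:M} yields
\[
M\ge-Cr^{5/2}+\int\varphi\,(2x^2-Cr^{5/2})\dd t=-Cr^{5/2}+r\bigl(2a_2-Cr^{1/2}a_0\bigr)>0 .
\]
Now apply Lemma~\ref{lem:crit}.
\end{proof}

\begin{definition}
Assume $m>0$, and fix $\lambda$ and $\mu\in\I$. The \emph{rate function} $\Kap:\G\to(0,\infty)$ assigns to $g$ its critical rate if $g$ overshoots, and the value $1$ otherwise.
\end{definition}

\section{Reformulation of the optimal control problem}\label{sec:ocp}

In this section $m>0$, and $\lambda$ and $\mu\in\I$ are fixed. We say that $g$ is in a given case if $(\mu,g)$ is. For $g$ in Case B with adjoint $p$, put
\[
\psi_g=p\cdot b=(1+O(r))\,\varphi .
\]
This function is positive, continuously differentiable and exponentially decaying. Following \cite{BL}, we use $\Kap$ to remove the dynamical constraint.

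\begin{problem}[Reformulated problem]
Given $\alpha\in\G\setminus\Safe$, solve
\begin{equation}\tag{RCP}\label{RCP}
\min_{g\in\G}\int\bigl[\alpha(t)-g(t\Kap(g))\bigr]^2\dd t .
\end{equation}
\end{problem}

\begin{theorem}\label{thm:ocp}
Assume Condition~\ref{cond} and $m>0$. Let $r\le r_0$, $\lambda\in(0,r^2/4)$, $\mu\in\I$ and $\alpha\in\G\setminus\Safe$.
\begin{enumerate}
\item The set $\Safe$ is closed and convex in $L^2$. Problem \eqref{OCP} has exactly one solution $u^*$, and $g^*=\alpha-u^*$ is in Case B.
\item A forcing $g$ solves \eqref{RCP} if and only if $\alpha-g_{\Kap(g)}=u^*$. The solutions are exactly the functions $g^*_\kappa$ with $\kappa>0$.
\item If $\|\alpha\|_\infty\le r^2/32$, then $\|g^*\|_\infty\le r^2/5$, so the amplitude bound is inactive. In this case $g^*$ is the only $g\in\G$ that is in Case B and satisfies $\alpha-g=\tau\psi_g$ for some $\tau>0$.
\end{enumerate}
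\end{theorem}

\begin{proof}
(i) Let $g$ be in Case B and let $\tilde g\in\Safe\setminus\{g\}$. Apply Proposition~\ref{pro:support} with $d=(g-\tilde g)b$. Here $Pd=0$ and $Y\ne X$, so
\begin{equation}\label{eq:half}
\langle\psi_g,\tilde g\rangle<\langle\psi_g,g\rangle .
\end{equation}
The forcing $0$ is in Case A, so in particular $\langle\psi_g,g\rangle>0$. Now let $h\in\G\setminus\Safe$. By Lemma~\ref{lem:cases}, $sh$ is in Case B for some $s\in(0,1)$, and therefore
\begin{equation}\label{eq:sep}
\langle\psi_{sh},\tilde g\rangle\le\langle\psi_{sh},sh\rangle<\langle\psi_{sh},h\rangle\qquad\text{for all }\tilde g\in\Safe .
\end{equation}
Thus $h$ is not a convex combination of elements of $\Safe$. Since $\G$ is convex, so is $\Safe$. It is closed because $\G$ is closed and Case C is open. Hence $\alpha$ has a unique nearest point $g^*\in\Safe$, characterized by
\begin{equation}\label{eq:proj}
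\langle\alpha-g^*,\tilde g-g^*\rangle\le0\qquad\text{for all }\tilde g\in\Safe .
\end{equation}
If $g^*$ were in Case A, a small step towards $\alpha$ would stay in $\Safe$ and lower the cost.

(ii) We argue as in \cite{BL}. For every $g\in\G$ we have $g_{\Kap(g)}\in\Safe$. Since $g^*$ is in Case B, Theorem~\ref{thm:main} gives $\Kap(g^*_\kappa)=1/\kappa$. So the two problems have the same minimum, and by (i) it is attained exactly when $g_{\Kap(g)}=g^*$.

(iii) If $g$ is in Case B and $\alpha-g=\tau\psi_g$ with $\tau>0$, then \eqref{eq:half} shows that $g$ satisfies \eqref{eq:proj}. Hence $g=g^*$. It remains to show that $g^*$ has this form and obeys the stated bound. Write $\psi=\psi_{g^*}$.

\emph{Safe directions.} Let $k$ have compact support, with $g^*+k\in\G$ and $\langle\psi,k\rangle<0$. We claim that $g^*+\eps k\in\Safe$ for small $\eps>0$. Otherwise there are $\eps_j\downarrow0$ with $h_j=g^*+\eps_jk\notin\Safe$. Choose $s_j\in(0,1)$ with $s_jh_j$ in Case B. By \eqref{eq:sep} with $\tilde g=g^*$, we have $\langle\psi_{s_jh_j},k\rangle>0$.

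Along a subsequence $s_j\to s$, and $sg^*$ is in Case B because that case is closed. If $s<1$, then \eqref{eq:half} would give $\langle\psi_{sg^*},g^*\rangle<s\langle\psi_{sg^*},g^*\rangle$ with a positive right-hand side, which is impossible. So $s_jh_j\to g^*$ in $L^2$, and the corresponding solutions converge locally uniformly. By Arzel\`a--Ascoli and the uniqueness in Lemma~\ref{lem:adj}, so do the adjoints. Hence $\langle\psi,k\rangle\ge0$, a contradiction. This proves the claim, and \eqref{eq:proj} gives $\langle u^*,k\rangle\le0$.

\emph{The multiplier.} Let $g\in\G$ satisfy $\langle\psi,g\rangle\le\langle\psi,g^*\rangle$. For $s\in(0,1)$ and large $T$, the previous step applies to $k=(sg-g^*)\one_{[0,T]}$. Letting $T\to\infty$ and then $s\to1$ gives $\langle u^*,g-g^*\rangle\le0$. So $g^*$ minimizes $\|\alpha-g\|^2$ over $\G$ under the single constraint $\langle\psi,g\rangle\le\langle\psi,g^*\rangle$, which $g=0$ satisfies strictly. By the Lagrange multiplier theorem for convex problems, $g^*$ minimizes $\|\alpha-g\|^2+2\tau\langle\psi,g\rangle$ over $\G$ for some $\tau\ge0$. Minimizing pointwise,
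\begin{equation}\label{eq:clip}
g^*=\max\{\alpha-\tau\psi,\,-r^2/4\}.
\end{equation}
Since $g^*\ne\alpha$, we have $\tau>0$.

\emph{The amplitude.} Let $\varphi$ attain its maximum at $t_0$. Then $x(t_0)\ge-Cr^{3/2}$, by \eqref{eq:gamma} if $t_0>0$ and by $\mu\in\I$ if $t_0=0$. Suppose that $\tau\varphi(t_0)\ge r^2/8$, and put $t_1=t_0+1/(5r)$. As $|\dot\varphi|\le3r\varphi$ and $e^{-3/5}>1/2$, we have $\tau\psi\ge r^2/16$ on $[t_0,t_1]$. By \eqref{eq:clip}, $\rho\ge r^2/32$ there. So \eqref{eq:block} gives $\dot x>r^2/100$ whenever $|x|\le r/8$, and hence
\[
x(t)\ge-Cr^{3/2}+r^2(t-t_0)/100\qquad\text{on }[t_0,t_1].
\]
Now \eqref{eq:gamma} yields $\log\varphi(t_1)-\log\varphi(t_0)\ge1/2500-Cr^{1/2}>0$, a contradiction. Therefore $\tau\varphi<r^2/8$ and $|\alpha-\tau\psi|\le r^2/5$. By \eqref{eq:clip}, $g^*=\alpha-\tau\psi$.
\end{proof}

\begin{remark}
For the normal form, let $\mu\ge0$ and let $\alpha\in L^1\cap L^\infty$ cause tipping. Part (iii) applies for all large $r$, and its characterization does not involve $r$. So $u^*$ is the unique optimal control in $L^2\cap L^\infty$, and it lies in $L^1$ by exponential decay. This recovers the existence and equivalence results of \cite[Sec.~4]{BL} for quadratic cost and adds uniqueness. Here $\dot\varphi=2x\varphi$, so $f=\sqrt{u^*}$ solves $\ddot f=(\lambda-\alpha+f^2)f$ with $\dot f(0)=\mu f(0)$. This is a half-line version of the equation found by Ilyasov and Valeev \cite{IV} for the nearest potential with a prescribed principal eigenvalue.
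\end{remark}

\section{Systems with several critical rates}\label{sec:many}

We now show that Theorem~\ref{thm:main} fails if $m<0$, and also if the initial value lies on the other side of the bifurcation point. We then evaluate $m$ in the plane.

\subsection{Sharpness of the assumptions}

\begin{theorem}\label{thm:many}
Assume Condition~\ref{cond} and $m<0$. There is $\delta>0$ such that the following holds for all $r\le r_0$, $\lambda\in(0,r^2/4)$ and $\mu\in\I$. For any disjoint finite sets $\mathcal A,\mathcal C\subset[1,1+\delta]$ there is a compactly supported $g\in\G$, $g\ge0$, such that $(\mu,g_\kappa)$ is in Case A for $\kappa\in\mathcal A$ and in Case C for $\kappa\in\mathcal C$. In particular, there is no bound on the number of critical rates.
\end{theorem}

\begin{proof}
Choose $\omega_0>0$ with $R'(\omega_0)>0$, and then $c_0>0$ such that $\Phi(\omega)=R(\omega)-c_0\omega^2$ has $\Phi'(\omega_0)>0$. The function $\Phi$ is rational and tends to $-\infty$ at infinity, so it has a strict local maximum at some $\omega_*>\omega_0$. Choose $\delta$ such that
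\[
\Phi(s\omega_*)<\Phi(\omega_*)\qquad\text{for }(1+\delta)^{-1}\le s\le1+\delta,\ s\neq1 .
\]

We build $\rho$ on successively longer intervals $[0,T]$, making one rate of $\mathcal C$ tip at each stage. Let $X_\kappa$ be the solution with input $\rho(\kappa t)$. Let $\mathcal R$ be the set of $\kappa\in\mathcal A\cup\mathcal C$ for which $X_\kappa$ has not tipped by time $T/\kappa$. We maintain
\begin{equation}\label{eq:ind}
\mathcal A\subset\mathcal R,\qquad V_+(X_\kappa(T/\kappa))>0\quad\text{for all }\kappa\in\mathcal R .
\end{equation}
To start, take $\rho=\lambda$ on an interval so long that all these solutions end near $E_+$.

\emph{Choice of a wave packet.} Let $\kappa_*\in\mathcal R\cap\mathcal C$ and $\Omega=\omega_*/\kappa_*$. Choose $\sigma\in\R$ such that $\sigma-\Phi(\kappa\Omega)$ is negative for $\kappa=\kappa_*$ and positive for all other $\kappa\in\mathcal R$. Fix a real $\chi_0\in C_c^\infty(0,1)$ with $\|\chi_0\|=1$, and let
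\[
\chi(t)=\Omega^{-1}\sqrt{2/\ell}\;\chi_0(t/\ell)\sin\Omega t .
\]
As $\ell\to\infty$, the measure $|\hat\chi|^2\dd\omega$ converges, against bounded continuous functions, to two point masses of size $1/(2\Omega^2)$ at $\pm\Omega$. By \eqref{eq:U}, $\omega^2R(\kappa\omega)$ is such a function. Hence
\[
\Lambda(\kappa):=\sigma+c_0\Omega^2\kappa^2-\int\omega^2R(\kappa\omega)|\hat\chi(\omega)|^2\dd\omega\longrightarrow\sigma-\Phi(\kappa\Omega).
\]
Fix $\ell\ge1$ so large that $\Lambda(\kappa_*)<0$ and $\Lambda>0$ on $\mathcal R\setminus\{\kappa_*\}$.

\emph{The next piece of input.} Let $L\ge\ell$ and $a>0$. Append to $\rho$ the value $0$ on an interval of length $1/(c_0\Omega^2a^2)$, followed by
\[
a\chi'(s)+a^2\sigma\one_{[0,1]}(s),\qquad 0\le s\le L .
\]
Fix $\kappa\in\mathcal R$ and measure time from the start of this last piece. The following error terms refer to $a\to0$ with all other quantities fixed. By Lemma~\ref{lem:par}(ii),
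\[
X_\kappa(0)=a^2c_0\Omega^2\kappa\,v+o(a^2).
\]
By Gronwall's inequality, $X_\kappa=aZ+O(a^2)$ on $[0,L/\kappa]$, where $\dot Z=JZ+\chi'(\kappa t)b$ and $Z(0)=0$. Since $Z_x=\chi(\kappa t)/\kappa$ has compact support, $Z$ decays exponentially. Plancherel's theorem gives
\[
\int Q(Z)\dd t=-\frac1\kappa\int\omega^2R(\kappa\omega)|\hat\chi(\omega)|^2\dd\omega .
\]
Integrating the first equation of \eqref{eq:xz}, we obtain
\[
\lim_{a\to0}\frac{V_\pm(X_\kappa(L/\kappa))}{a^2}=c_0\Omega^2\kappa+\frac\sigma\kappa+\int_0^{L/\kappa}Q(Z)\dd t\mp K|Z_z(L/\kappa)|^2 .
\]
The right-hand side tends to $\Lambda(\kappa)/\kappa$ as $L\to\infty$. Choose $L$ large and then $a$ small. At the end of the piece we then have $V_-<0$ for $\kappa_*$, and $V_+>0$ for the other rates in $\mathcal R$. We may also assume $0\le\lambda-\rho\le r^2/4$. Now append $\rho=0$ until $X_{\kappa_*}$ has tipped. By Lemma~\ref{lem:par} this takes finite time and preserves $V_+>0$ for the other rates. So \eqref{eq:ind} holds with $\kappa_*$ removed from $\mathcal R$.

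After finitely many stages $\mathcal R=\mathcal A$. Set $\rho=\lambda$ from then on, and $g=\lambda-\rho$. The rates in $\mathcal A$ are in Case A by Proposition~\ref{pro:extreme}(i). For the last assertion, interlace $\mathcal A$ and $\mathcal C$ and use Lemma~\ref{lem:cases}.
\end{proof}

\begin{proposition}\label{pro:neg}
Let $m$ be arbitrary. Let $\mu\in N$ satisfy $\mu_x<-K|\mu_z|^2$, and let $(\mu,0)$ be in Case A. Then some pulse $g=a\one_{[t_0,T]}\in\G$ with $a>\lambda$ has at least three critical rates.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:par}(iii), the forcing $\lambda\one_{[0,T]}$ is in Case C for large $T$. By openness, so is $h=\lambda\one_{[t_0,T]}$ for some $t_0>0$. At a sufficiently small rate $\kappa_1<1$, the solution is near $E_+$, and hence in $\I$, before the pulse starts. So $h_{\kappa_1}$ is in Case A by Proposition~\ref{pro:extreme}(i). For small $\eps>0$, the forcing $g=(1+\eps)h$ is still in Case A at rate $\kappa_1$ and in Case C at rate $1$. By Proposition~\ref{pro:extreme}, it is in Case C at small rates and in Case A at large rates. Each of $(0,\kappa_1)$, $(\kappa_1,1)$ and $(1,\infty)$ therefore contains a critical rate.
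\end{proof}

\begin{corollary}\label{cor:nf}
Consider \eqref{eq:nf} with $\lambda>0$ and $\mu>-\sqrt\lambda$. Every overshooting $g\in L^1\cap L^\infty$ has a unique critical rate if and only if $\mu\ge0$. If $\mu<0$, some rectangular pulse has at least three critical rates.
\end{corollary}

\begin{proof}
Combine Remark~\ref{rem:nf} with Theorem~\ref{thm:main} and Proposition~\ref{pro:neg}.
\end{proof}

\subsection{Evaluation of the criterion}

If $b=v$, then $R=\omega^{-2}$ and $m=2$. By \eqref{eq:U}, $m$ is continuous in $b$. So in any dimension $m>0$ when the input direction is close enough to the kernel of $J$. In the plane the sign of $m$ is explicit.

\begin{proposition}
For $n=2$, the number $m$ has the sign of
\[
\bigl(w\cdot D^2F(0)(b,b)\bigr)\,\bigl(w\cdot D^2F(0)(v,v)\bigr).
\]
\end{proposition}

\begin{proof}
This sign does not depend on the linear coordinates or on the scaling of $v$, $w$ and $b$. In our normalization it is the sign of $-Q(b)$. Here $A$ is a negative number and $H=(1/(i\omega),\beta/(i\omega-A))$. A direct computation gives
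\[
R(\omega)=\frac1{\omega^2}-\frac{1+Q(b)}{\omega^2+A^2},\qquad -\omega^3R'(\omega)=2-\frac{2(1+Q(b))\,\omega^4}{(\omega^2+A^2)^2}.
\]
Hence $m=\min\{2,-2Q(b)\}$.
\end{proof}

In the FitzHugh--Nagumo model the only nonlinearity is a function of the voltage, and the input current acts on the voltage. So $w\cdot D^2F(X,X)$ is a multiple of the squared voltage component of $X$, and $m>0$ at every saddle node satisfying Condition~\ref{cond}.

Both signs occur in the mean field model of Montbri\'o, Paz\'o and Roxin \cite{MPR} for quadratic integrate-and-fire neurons. With firing rate $f>0$, mean voltage $V$, coupling $j$ and input current $I$, it reads
\[
\dot f=\frac1\pi+2fV,\qquad \dot V=V^2+jf-\pi^2f^2+I .
\]
At an equilibrium $V=-1/(2\pi f)$. The Jacobian has trace $4V<0$, and it is singular exactly when $j=2\pi^2f+1/(2\pi^2f^3)$. This strictly convex function of $f$ has its minimum where $3V^2=\pi^2f^2$. For each $j$ above the minimum value there are two saddle nodes. Up to scaling, $v=(f,-V)$, $w=(-V,f)$ and $b=(0,1)$, so
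\[
w\cdot D^2F(b,b)=2f,\qquad w\cdot D^2F(v,v)=2f(3V^2-\pi^2f^2).
\]
Thus $m>0$ at the saddle node with the lower firing rate, where Theorems~\ref{thm:main} and~\ref{thm:ocp} apply. At the one with the higher firing rate $m<0$, and Theorem~\ref{thm:many} applies.

\section{Conclusion and outlook}

Near a saddle node with $m>0$, the rate function and the reformulation of \cite{BL} extend to any dimension for small forcings and initial values in $\I$, and the control problem is convex. For $m<0$, uniqueness of the critical rate fails at arbitrarily small amplitudes, although it survives for each fixed profile. For the normal form with $\mu>-\sqrt\lambda$, the exact condition is $\mu\ge0$.

We have not decided whether uniqueness holds for all small forcings in the borderline case $m=0$. For $n\ge2$, initial values with $|\mu_x|\le K|\mu_z|^2$ outside $\I$ are also left open. Apart from the normal form our results are local, and they say nothing about where a solution goes after leaving the neighbourhood. Inputs that enter nonlinearly, and systems with several inputs, would require further work.

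\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cases}]
Near the sink $E_+$, a quadratic Lyapunov function $\mathcal V$ satisfies $\dot{\mathcal V}\le-c\mathcal V+Cg^2$, with constants that here depend on $\lambda$. Hence there is $\delta>0$ such that the conditions
\begin{equation}\label{eq:capture}
|X(T)-E_+|<\delta,\qquad \|g\|_{L^2(T,\infty)}<\delta
\end{equation}
force $X$ to stay in $N$ after time $T$ and to converge to $E_+$.

Suppose that $X$ does not tip. The translates $g(T+\cdot)$ tend to $0$ in $L^1_{\rm loc}$ as $T\to\infty$. By Arzel\`a--Ascoli, the limit set of $X$ is therefore a compact union of complete orbits in $N$ of the equation with $\rho=\lambda$. So it either equals $\{E_-\}$, which is Case B, or contains $E_+$. In the second case \eqref{eq:capture} holds for some $T$, which gives Case A.

On bounded time intervals the solution depends continuously on $(\mu,g)$. Case A is open because, for fixed $T$, both \eqref{eq:capture} and the condition $x>-r$ on $[0,T]$ are open. Case C is open because a solution that tips enters $\{x<-r\}$.
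\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:par}]
We require $K\sqrt{r_0}\le1$, so that $K|z|\le r$ on $N$. Then, with constants independent of $K$,
\[
\dot V_\pm=(1+O(r))\rho\mp2Kz\cdot Az+Q(X)+O(r|X|^2).
\]
There is $C_0$ such that, for small $r$,
\[
-2x^2-C_0|z|^2\le Q(X)+O(r|X|^2)\le-\tfrac12x^2+C_0|z|^2 .
\]
Also $x^2\le2V_+^2+2r^2|z|^2$. If $2K\nu\ge C_0+1$, we obtain
\[
\dot V_+\ge-4V_+^2\quad\text{for }\rho\ge0,\qquad\qquad \dot V_-\le-\tfrac12|X|^2\quad\text{for }\rho=0 .
\]
The first inequality proves (i). In (iii) we have $V_-\le V_-(\mu)<0$, so $|X|$ is bounded away from zero. If $X$ stayed in $N$, then $V_-$ would tend to $-\infty$, which is impossible.

In (ii), $x>K|z|^2$ at all times by (i). The solution stays in $N$ and tends to $0$, the only complete orbit in $N$. For large $K$ and small $r_0$, almost everywhere,
\[
|\dot x|\le(2r+C_0/K)\,x\le\tfrac\nu4x,\qquad \frac{\mathrm d}{\mathrm dt}|z|\le-\tfrac\nu2|z|+Cx^2 .
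\]
So $s=|z|/x$ satisfies $\dot s\le-\frac\nu4s+Cx$, and $s\to0$. By \eqref{eq:xz}, $\frac{\mathrm d}{\mathrm dt}(1/x)\to1$. Hence $tx\to1$ and $tz\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adj}]
For $p=\varphi\,(1,q)$ with $\varphi>0$, the adjoint equation is equivalent to \eqref{eq:q}. The equation for $q$ does not involve $\varphi$. On the unit ball, the term $-\Gamma+\gamma q$ has size $O(r)$ and Lipschitz constant $O(r)$ in $q$, whereas $-q\cdot A^Tq\ge\nu|q|^2$. Hence a ball of radius $Cr$ is backward invariant. As $T\to\infty$, the solutions with $q(T)=0$ converge along a subsequence to a solution on $\R^+$ with $|q|\le Cr$. Two distinct solutions in the unit ball separate at least like $e^{\nu t/2}$, which gives uniqueness.

The positive eigenvalue $\gamma_\infty$ of $DF(E_-)=J+O(r)$ is the perturbation of the simple eigenvalue $0$. It therefore has a left eigenvector $(1,q_\infty)$ with $q_\infty=O(r)$, and $q_\infty$ is an equilibrium of the limiting equation for $q$. Almost everywhere,
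\[
\frac{\mathrm d}{\mathrm dt}|q-q_\infty|\ge\frac\nu2|q-q_\infty|-C|B(t)-DF(E_-)| .
\]
As $q$ is bounded and the last term tends to zero, this forces $q\to q_\infty$. Thus $\gamma\to\gamma_\infty>0$, and $\varphi$ decays exponentially.
\end{proof}

\end{document}
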